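# The Minimum Signaling Overhead of Learning in Matrix-Valued Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network in which each transmitter learns an $M\times M$ covariance matrix from noisy gradient matrices observed by its receiver. We determine, up to logarithmic factors, how many bits must be fed back. If the gradient estimates have norm at most $\sigma$ and are encoded as they arrive, accuracy $\varepsilon$ costs
$$\sigma^2\varepsilon^{-2}M\min\{M,\varepsilon^{-a}\}$$
bits per link. Here $a=0$ for linear utilities, $a=1$ for concave potential games, and $a=2$ for monotone games. The three classes need the same number of iterations under full feedback, so limited feedback makes games strictly harder than optimization. The upper bounds are attained by distributed algorithms that keep the convergence rate of matrix exponential learning (MXL) with full feedback. We also prove that sending entries of the gradient, or compressing it by any rule that ignores earlier messages, costs $\sigma^2M^2/\varepsilon^2$ even for linear utilities. This covers the incomplete and sporadic feedback strategies of Li and Assaad. Finally, if the receivers can store their estimates and $\varepsilon^{-a}\le M$, the cost is $M\varepsilon^{-a}$ bits.

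## I. Introduction

In a multi-antenna network, a transmitter usually learns from what its receiver reports, and these reports consume the resource that is being optimized [1].

We study the case in which each transmitter controls an $M\times M$ covariance matrix and maximizes its own utility. The reference method is the MXL algorithm [2]. Its number of iterations grows only logarithmically with $M$, but a whole gradient matrix is fed back at each iteration. Li and Assaad [3] proposed to send each entry with some probability (MXL-I), or the whole matrix with some probability (MXL-S), and analyzed the convergence of both variants. Their iterations are cheaper, but more of them are needed. This leaves open whether anything is saved in total, and how much the best strategy can save.

Our goal is to answer both questions. The table gives the minimum total overhead per link, up to logarithmic factors, when $M\ge\varepsilon^{-2}$.

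| Feedback strategy | Linear | Potential | Monotone |
|---|---|---|---|
| Entrywise or open-loop (includes MXL-I, MXL-S) | $\sigma^2M^2/\varepsilon^2$ | $\sigma^2M^2/\varepsilon^2$ | $\sigma^2M^2/\varepsilon^2$ |
| Arbitrary, estimates not stored | $\sigma^2M/\varepsilon^2$ | $\sigma^2M/\varepsilon^3$ | $\sigma^2M/\varepsilon^4$ |
| Arbitrary, estimates stored | $M$ | $M/\varepsilon$ | $M/\varepsilon^2$ |

The second row is our main result. It is attained with no loss in convergence rate. For smaller $M$, each of its entries is capped by the entry above it.

The closest earlier results concern bit-constrained optimization of Lipschitz convex functions on $\ell_p$ balls [4], [5]. In the $\ell_1$ geometry, the vector analogue of ours, the cost is proportional to the dimension of the gradient, and adapting the quantizer does not help. Adaptivity is known to help under sparsity assumptions [5], [6]; we make none. Quantized eigenvector computation is studied in [7]. Low-rank sketches of the matrix exponential [8], [9] reduce computation, but they need access to the accumulated gradient matrix. To our knowledge, no earlier work determines the overhead for smooth problems over matrices, or separates games from optimization in this respect.

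We use several known ideas. Buzaglo, Garber, Hazan and Shamir [10] showed that Oja's iteration with a random step-size has small regret against matrices fixed in advance, by extending the step-size to the complex plane in their analysis. Complex interpolation also underlies the multivariate Golden–Thompson inequality [11]. Our Lemma 3 adapts these ideas to quantized feedback and serves only as a tool. In a game the matrices react to the play. We handle this with a reserve of unused copies, as in robust streaming [12], and a replace-one stability argument in the spirit of [13]. Our main lower bound combines the Fisher information bound of [14] with new hard games.

Section II presents the model. Section III gives the algorithms and Section IV the lower bounds. Section V treats receivers with storage, and Section VI concludes. Proofs are in the Appendix.

We write $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$, and $|x|$ is the Euclidean norm. We assume $M\ge2$ and set $d=M+1$. The matrix $A\oplus0$ is $A$ with a zero row and column appended. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

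## II. System Model and MXL Algorithm

### A. Problem formulation

There are $K$ links. Transmitter $k$ chooses $X_k$ in
$$\mathcal X=\{X\in\mathbb C^{M\times M}:X\succeq0,\ \operatorname{tr}X\le1\}.$$
Its utility $u_k(X_1,\dots,X_K)$ is concave in $X_k$, with gradient $V_k(X)$ in this variable. At iteration $n$, the profile $X(n)$ is played and receiver $k$ observes a Hermitian matrix $\widehat V_k(n)=\widetilde V_k(X(n);S(n))$. The states $S(n)$ are i.i.d. and include channels and estimation noise. After scaling the utilities, we assume the following.

*A1.* $\mathbb E\widetilde V_k(X;S)=V_k(X)$, $\|V_k(X)\|_\infty\le1$ and $\|\widetilde V_k(X;S)\|_\infty\le\sigma$, where $\sigma\ge1$.

*A2.* $\|\widetilde V_k(X;S)-\widetilde V_k(X';S)\|_\infty\le\sum_lL_{kl}\|X_l-X_l'\|_1$, where $L_{kl}\ge0$ and $\sum_lL_{kl}\le1$.

Among these games we consider three nested classes.

- $\mathcal G_0$ (linear): every $V_k$ is constant.
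- $\mathcal G_1$ (potential): $V_k=\nabla_{X_k}f$ for a concave function $f$.
- $\mathcal G_2$ (monotone): $\sum_k\langle V_k(X)-V_k(X'),X_k-X_k'\rangle\le0$ for all $X,X'$.

We measure the error by the standard gap function
$$\operatorname{Gap}(X)=\frac1K\max_{Z\in\mathcal X^K}\sum_k\langle V_k(Z),Z_k-X_k\rangle\ge0.$$
In a monotone game it vanishes exactly at the Nash equilibria (NE). The regret of link $k$ over $T$ iterations is
$$\operatorname{Reg}_k=\lambda_{\max}\Big(\sum_{n=1}^TV_k(X(n))\oplus0\Big)-\sum_{n=1}^T\langle V_k(X(n)),X_k(n)\rangle .$$
Note that $\lambda_{\max}(A\oplus0)=\max_{Z\in\mathcal X}\langle A,Z\rangle$. Let $\overline X$ be the time average of the play. Monotonicity in $\mathcal G_2$, and concavity in $\mathcal G_1$, give respectively
$$\operatorname{Gap}(\overline X)\le\frac1{KT}\sum_k\operatorname{Reg}_k,\qquad \operatorname{Gap}(X)\le\frac{\max f-f(X)}K.\tag{1}$$

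### B. MXL algorithm

Given Hermitian $d\times d$ matrices $G(n)$ and $\gamma>0$, let $W(n)$ be $\exp(\gamma\sum_{t<n}G(t))$ divided by its trace. In MXL, $G(n)=\widehat V_k(n)\oplus0$ and transmitter $k$ plays the upper left $M\times M$ block of $W(n)$. We recall a standard bound; see [15].

**Lemma 1.** *For every sequence $G(1),\dots,G(T)$,*
$$\lambda_{\max}\Big(\sum_nG(n)\Big)\le\sum_n\langle G(n),W(n)\rangle+\frac{\log d}\gamma+\gamma\sum_n\|G(n)\|_\infty^2 .$$

In particular, martingale differences with $\mathbb E\|G(n)\|_\infty^2\le v^2$ satisfy
$$\mathbb E\lambda_{\max}\Big(\sum_nG(n)\Big)\le2v\sqrt{T\log d}.\tag{2}$$
It follows that MXL with full feedback reaches expected gap $\varepsilon$ in $O(\sigma^2\varepsilon^{-2}\log M)$ iterations.

### C. Multi-user MIMO system

When the utility is the achievable rate,
$$\widetilde V_k=H_{kk}^\dagger\Big(I+\sum_lH_{lk}X_lH_{lk}^\dagger\Big)^{-1}H_{kk}.$$
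For bounded channels, A1 and A2 hold after scaling. The multiple access channel belongs to $\mathcal G_1$, with the sum rate as potential. Two-link zero-sum games, such as a transmitter facing a jammer, belong to $\mathcal G_2$.

In a multicarrier system, actions and gradients are block diagonal. Our upper bounds still apply: deleting the off-diagonal blocks of an action contracts the trace norm and preserves inner products with the gradients. Our lower bounds are worst-case statements over the classes $\mathcal G_a$, not statements about a particular channel model.

### D. Signaling overhead

All nodes share a random seed $U$, independent of the states. The *history* consists of $U$ and all earlier messages.

**Definition 1.** A *feedback strategy* runs for $T$ iterations. At iteration $n$, the history determines $X(n)$. It also determines, for each receiver, a prefix-free binary codebook and a measurable encoder from the Hermitian matrices to this codebook. Receiver $k$ sends the encoding of $\widehat V_k(n)$. It is *silent* if its codebook contains only the empty word. The final history determines an output $X^{\rm out}\in\mathcal X^K$.

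The *overhead* of a link is the number of bits it sends, maximized over all observation sequences and averaged over $U$. We write $B$ for the largest overhead of a link. The strategy is *$\varepsilon$-accurate on $\mathcal G_a$* if $\mathbb E\operatorname{Gap}(X^{\rm out})\le\varepsilon$ for every game in this class.

As in [3]–[5], past estimates are not stored. The lower bounds allow every node to hear every message. Our algorithms are *distributed*: each link uses only $U$ and its own messages.

A strategy is *open-loop* if its codebooks and encoders depend only on $U$ and $n$. In an *entrywise* strategy, a message instead consists of the exact values of some entries of $\widehat V_k(n)$, at positions determined by the history, and $B$ counts entries. MXL-I and MXL-S are entrywise, and they are open-loop once the entries are rounded.

## III. Learning with Beam Feedback

In our strategy, the receiver reports the product of the gradient estimate with a few unit vectors, which we call *beams*. The products are sent with a dithered quantizer [16].

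**Lemma 2.** *Using the shared seed, any $y\in\mathbb C^p$ with $|y|\le\sigma$ can be encoded in $8p$ bits and decoded as $y+q$. The error is independent of $y$ and has the form $q=\omega\xi$. Here $\omega$ is uniform on the unit circle, and $\xi$ is independent of $\omega$ and uniform on the centered cube of side $\sigma/\sqrt p$ in $\mathbb R^{2p}$. In particular, $|q|\le\sigma$.*

*Proof:* See Appendix A. ∎

*S1.* A beam starts at a uniformly random unit vector $x(1)\in\mathbb C^d$. It draws once a step-size $z=\eta e^{i\varphi}$, where $\varphi$ has density $\frac2\pi\cos^2\varphi$ on $(-\frac\pi2,\frac\pi2)$. At iteration $n$, with $G(n)=\widehat V_k(n)\oplus0$, the receiver quantizes $G(n)x(n)$. Both ends of the link then set
$$x(n+1)=\frac{x(n)+z\,(G(n)x(n)+q(n))}{|x(n)+z\,(G(n)x(n)+q(n))|}.\tag{3}$$

Different beams use independent randomness, and each costs $8d$ bits per iteration. We write $[x]\in\mathcal X$ for the upper left $M\times M$ block of $xx^\dagger$.

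**Lemma 3.** *Let $G(1),\dots,G(T)$ be fixed Hermitian matrices of norm at most $\sigma$, and let $\eta\sigma\le1/4$. Let the $q(n)$ be independent of each other and of $(z,x(1))$, circularly symmetric, and of norm at most $\sigma$. Then*
$$\lambda_{\max}\Big(\sum_nG(n)\Big)-\mathbb E\sum_nx(n)^\dagger G(n)x(n)\le\frac{1+\log d}\eta+3\eta\sigma^2T .$$

*Proof:* See Appendix B. ∎

### A. Convergence rate in games

Lemma 3 does not apply to a beam that has been played, because the later gradients depend on it. We therefore update a reserve of beams from the start and play each of them only briefly.

*S2.* Time is divided into $N$ frames of $m\ge4\sigma^2$ iterations, and $\eta=1/m$. Each link runs $N$ groups of $R$ beams. During frame $\ell$ it plays the average of $[x(n)]$ over the beams of group $\ell$. The output is the time average of the play.

For the analysis, we add to link $k$ a *ghost* beam $x_0$, which follows (3) but is never played. The next lemma is the main step. It shows that a frame is too short for the network to exploit the beams in use.

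**Lemma 4.** *Under A1, A2 and S2, for every $k$ and $n$,*
$$\big|\mathbb E\langle V_k(X(n)),X_k(n)\rangle-\mathbb E\langle V_k(X(n)),[x_0(n)]\rangle\big|\le C/R .$$

*Proof:* See Appendix C. ∎

**Theorem 1.** *In every game satisfying A1 and A2, monotone or not, strategy S2 uses $8dNR$ bits per link and iteration, and every link has*
$$\frac{\mathbb E\operatorname{Reg}_k}{T}\le C\Big(\frac{\log d}N+\frac{\sigma^2}m+\frac1R\Big),\qquad T=Nm.$$

*Proof:* See Appendix D. ∎

The bound does not depend on $K$. By concavity, it implies that the empirical distribution of the play is an approximate coarse correlated equilibrium.

### B. Convergence rate in potential games

With a potential, one beam per frame is enough. We average the beams as in the conditional gradient method [17] and the online-to-batch conversion of [18].

*S3.* Time is divided into $N$ frames of $m$ iterations, and $\eta\sigma\le1/4$. Each link runs $N$ beams. Let $X^0=0$. The profile $X^{\ell-1}$ is played throughout frame $\ell$. Link $k$ records $W_k^\ell=[x(\tau)]$, where $x$ is its $\ell$-th beam and $\tau$ is uniform in the frame. It then sets $X_k^\ell=(1-\frac1\ell)X_k^{\ell-1}+\frac1\ell W_k^\ell$. The output is $X^N$.

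**Lemma 5.** *On $\mathcal G_1$, strategy S3 satisfies*
$$\frac{\max f-\mathbb Ef(X^N)}K\le\frac{1+\log d}{\eta T}+3\eta\sigma^2+\frac{2(1+\log N)}N .$$
*On $\mathcal G_0$ the last term can be dropped.*

*Proof:* See Appendix E. ∎

We can now state the achievable overhead. Put
$$r_a=\min\{M,\varepsilon^{-a}\}.$$

**Theorem 2.** *Let $a\in\{0,1,2\}$ and $0<\varepsilon\le1$. For any number of links, there is a distributed strategy that is $\varepsilon$-accurate on $\mathcal G_a$, runs for $T\le C\sigma^2\varepsilon^{-2}\log M$ iterations, and sends at most $CMr_a\log M$ bits per link and iteration. Hence*
$$B\le C\,\frac{\sigma^2Mr_a}{\varepsilon^2}\log^2M .$$

*Proof:* See Appendix E. ∎

## IV. Minimum Signaling Overhead

In this section and the next, we assume
$$\sigma e^{-M}\le\varepsilon\le\varepsilon_0,\tag{4}$$
where $\varepsilon_0$ is a small absolute constant. All lower bounds are proved with two links.

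### A. Arbitrary strategies

**Theorem 3.** *For $a\in\{0,1,2\}$, every strategy that is $\varepsilon$-accurate on $\mathcal G_a$ has*
$$B\ge c\,\frac{\sigma^2Mr_a}{\varepsilon^2}.$$
*For $a=2$, this already holds for zero-sum games whose payoff is affine in each action.*

*Proof:* See Appendix F. ∎

Theorems 2 and 3 match up to a factor of order $\log^2M$. The exponents have the following origin. We hide an $r$-dimensional subspace in the gradient, with strength of order $\varepsilon$. Finding all of it costs $\sigma^2Mr/\varepsilon^2$ bits. A smooth potential can force a transmitter to spread its power over $r\approx1/\varepsilon$ directions. An opponent can impose a nonsmooth penalty, which forces $r\approx1/\varepsilon^2$.

*Remark 1.* The same orders hold if accuracy is measured by the largest gain from a unilateral deviation, in two-link potential games and two-link zero-sum games. This gain is at most $\max f-f(X^{\rm out})$ in the first case and $(\operatorname{Reg}_1+\operatorname{Reg}_2)/T$ in the second. In our hard games it is at least the gap.

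### B. Entrywise and open-loop strategies

**Theorem 4.** *Consider a strategy that is $\varepsilon$-accurate on $\mathcal G_0$.*

*(i) If it is entrywise, then $B\ge c\sigma^2M^2/\varepsilon^2$ entries.*

*(ii) If it is open-loop, then $B\ge c\sigma^2M^2/\varepsilon^2$ bits.*

*Proof:* See Appendix G. ∎

Both bounds are attained on $\mathcal G_2$ up to a factor of order $\log M$, by MXL and by its quantized version in Appendix E. Thus no choice of probabilities or step-sizes in MXL-I or MXL-S lowers the worst-case total overhead of MXL by more than a logarithmic factor. Part (ii) also covers nonlinear rules, such as sending the largest entries, a low-rank approximation, or an index in a fixed codebook.

Any strategy can be simulated by sending all $M^2$ entries at each iteration, so (i) gives $T\ge c\sigma^2/\varepsilon^2$. Theorem 2 therefore attains the minimum delay and the minimum overhead at the same time, up to logarithmic factors.

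*Example 1.* Let $\sigma=1$ and $\varepsilon=M^{-1/2}$, and ignore logarithms. The three classes need $M$ iterations, and entrywise feedback costs $M^3$ in each. The minimum overheads are $M^2$, $M^{5/2}$ and $M^3$.

## V. Receivers with Storage

A receiver with $b$ bits of private memory could append this memory to each message. Theorem 3 therefore holds for it with $B+bT$ in place of $B$. We now remove the restriction altogether: the history still determines the codebooks, but an encoder may use all the past observations of its receiver. The three classes remain separated.

**Theorem 5.** *Assume (4) and $\varepsilon^{-a}\le M$. With storage and no limit on $T$, the minimum overhead $B^*$ of an $\varepsilon$-accurate strategy on $\mathcal G_a$ satisfies*
$$cM\varepsilon^{-a}\le B^*\le CM\varepsilon^{-a}\log M\,\log^2(1/\varepsilon).$$

*Proof:* See Appendix H. ∎

## VI. Conclusion

We have determined, up to logarithmic factors, the feedback needed to learn in smooth matrix-valued games. Dropping entries or iterations cannot substantially reduce the worst-case total overhead. Feedback along adaptively chosen beams makes it linear in $M$ at the full-feedback convergence rate. The gain exists at all accuracies for linear utilities, down to $\varepsilon\approx1/M$ for potential games, and down to $\varepsilon\approx M^{-1/2}$ for monotone games. Below these thresholds, quantized MXL is nearly optimal among strategies without storage.

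The results concern orders of magnitude, and we have not optimized the constants. The exact logarithmic factors, and the case of storage with $\varepsilon^{-a}>M$, are not settled here.

## Appendix

### A. Proof of Lemma 2

Let $\Delta=\sigma/\sqrt p$. The seed provides $\omega$ and a dither $\zeta$, uniform on $[-\Delta/2,\Delta/2)^{2p}$. The encoder rounds $\bar\omega y+\zeta$ to the nearest point $\Delta v$ with $v\in\mathbb Z^{2p}$. The decoder outputs $\omega(\Delta v-\zeta)$. For all $y$ and $\omega$, the rounding error $\xi$ is uniform on the cube, which gives the stated law.

Moreover, $\sum_j|v_j|\le\sqrt{2p}\,\sigma/\Delta+2p\le4p$. Writing each $v_j$ in unary, with a stop bit and a sign bit, takes at most $8p$ bits.

We use fresh randomness at each call. The errors are then i.i.d. and independent of the states, the step-sizes and the initial beams, so they can be treated as exogenous inputs.

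### B. Proof of Lemma 3

Define $w(1)=x(1)$ and
$$w(n+1)=(I+zG(n))w(n)+z|w(n)|q(n).$$
Then $x(n)=w(n)/|w(n)|$. Let $\Gamma(\varphi)=\mathbb E[\sum_nx(n)^\dagger G(n)x(n)\mid\varphi]$.

For a unit vector $x$, we have $\log|x+y|\le\operatorname{Re}x^\dagger y+|y|^2/2$. Apply this to $y=z(G(n)x(n)+q(n))$, whose norm is at most $2\eta\sigma$. Since $\mathbb Eq(n)=0$, summing over $n$ gives
$$\mathbb E[\log|w(T+1)|\mid\varphi]\le\eta\cos\varphi\,\Gamma(\varphi)+2\eta^2\sigma^2T.\tag{5}$$

Let $u$ be a top unit eigenvector of $\sum_nG(n)$. Define
$$v(n)^\dagger=u^\dagger(I+zG(T))\cdots(I+zG(n)),\qquad v(T+1)=u,\qquad F(z)=v(1)^\dagger u .$$
Then
$$v(n+1)^\dagger w(n+1)=v(n)^\dagger w(n)+z|w(n)|\,v(n+1)^\dagger q(n).$$
Given the past, the last term is circularly symmetric. For $\omega$ uniform on the unit circle and $b,b'\in\mathbb C$, Jensen's formula gives $\mathbb E\log|b+\omega b'|\ge\log|b|$. Hence $\mathbb E[\log|v(n)^\dagger w(n)|\mid\varphi]$ is nondecreasing in $n$.

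The squared modulus of a coordinate of $x(1)$ has law $\operatorname{Beta}(1,d-1)$, whose mean logarithm is $-\sum_{j<d}1/j$. Since $|v(1)|\ge|F(z)|$, we obtain
$$\mathbb E[\log|w(T+1)|\mid\varphi]\ge\log|F(\eta e^{i\varphi})|-\tfrac12(1+\log d).\tag{6}$$

The function $F$ is a polynomial with $F(0)=1$ and $F'(0)=\lambda_{\max}(\sum_nG(n))$. For any polynomial with $F(0)=1$, Carleman's formula [19, Ch. V] states that
$$\begin{aligned}\operatorname{Re}F'(0)+2\sum_\zeta\operatorname{Re}\Big(\frac1\zeta-\frac\zeta{\eta^2}\Big)&=\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}\log|F(\eta e^{i\varphi})|\cos\varphi\,d\varphi\\&\quad+\frac1\pi\int_0^\eta\Big(\frac1{t^2}-\frac1{\eta^2}\Big)\log|F(it)F(-it)|\,dt .\end{aligned}$$
The sum runs over the zeros with $|\zeta|<\eta$ and $\operatorname{Re}\zeta>0$, and its terms are positive.

The $G(n)$ are Hermitian, so $|F(\pm it)|\le(1+t^2\sigma^2)^{T/2}$. The last term is thus at most $2\eta\sigma^2T/(3\pi)$. Inserting (5) and (6) in the first integral gives
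$$F'(0)\le\mathbb E\Gamma(\varphi)+\frac{2(1+\log d)}{\pi\eta}+\Big(\frac8\pi+\frac2{3\pi}\Big)\eta\sigma^2T,$$
which proves the lemma.

### C. Proof of Lemma 4

Let $n$ lie in frame $\ell$, and let $x_j$ be a beam of group $\ell$ of link $k$. Consider a second system, marked by primes. It has the same states, step-sizes, initial beams and quantization errors, but link $k$ plays beam $0$ in place of beam $j$. The random inputs of these two beams are exchangeable. Therefore
$$\mathbb E\langle V_k(X(n)),[x_j(n)]\rangle=\mathbb E\langle V_k(X'(n)),[x_0'(n)]\rangle.\tag{7}$$

Let $\delta(t)$ be the maximum of $(\mathbb E|x(t)-x'(t)|^2)^{1/2}$ over all beams of all links, including the ghost. It is zero at the start of frame $\ell$. Unit vectors satisfy $\|[x]-[x']\|_1\le2|x-x'|$. During the frame, Minkowski's inequality thus gives, for every link $l$,
$$\big(\mathbb E\|X_l(t)-X_l'(t)\|_1^2\big)^{1/2}\le2\delta(t)+2/R.\tag{8}$$
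By A2, the same bound holds in spectral norm for the differences of the gradients and of their estimates.

Consider one step of one beam in the two systems. Write $y=z(Gx+q)$ and $y'=z(G'x'+q)$. Both have norm at most $2\eta\sigma\le1/2$. Nonzero vectors satisfy
$$\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|^2=\frac{|v-v'|^2-(|v|-|v'|)^2}{|v||v'|}\le\frac{|v-v'|^2}{|v||v'|}.\tag{9}$$
Also, $(x+y)-(x'+y')=(I+zG)(x-x')+z(G-G')x'$. Write $x-x'=|x-x'|g$ with $|g|=1$. The new positions then satisfy
$$|x_+-x_+'|\le e^{\Lambda/2}|x-x'|+2\eta\|G-G'\|_\infty,\tag{10}$$
where
$$\Lambda=2\log|g+zGg|-\log|x+y|-\log|x'+y'| .$$

For $|x|=1$ and $|y|\le1/2$, we have $\big|\log|x+y|-\operatorname{Re}x^\dagger y\big|\le C|y|^2$. Given the past, $q$ has mean zero, and the means of $G$ and $G'$ have norm at most $1$. Consequently
$$|\Lambda|\le C\eta\sigma,\qquad\mathbb E[\Lambda\mid\text{past}]\le4\eta+C\eta^2\sigma^2.$$
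As $\eta\sigma^2\le1/4$, it follows that $\mathbb E[e^\Lambda\mid\text{past}]\le1+C\eta$.

Taking $L^2$ norms in (10) and using (8), we get
$$\delta(t+1)\le(1+C\eta)\delta(t)+4\eta/R .$$
The frame has $1/\eta$ iterations, so $\delta(n)\le C/R$. By this bound and (8), removing the primes on the right of (7) changes it by at most $C/R$. Averaging over $j$ completes the proof.

### D. Proof of Theorem 1

The matrices $G(n)=\widehat V_k(n)\oplus0$ are independent of the random inputs of the ghost. Conditionally on them, Lemma 3 applies to $x_0$. Since $S(n)$ is independent of $(X(n),x_0(n))$,
$$\mathbb E\,x_0(n)^\dagger G(n)x_0(n)=\mathbb E\langle V_k(X(n)),[x_0(n)]\rangle.$$
By (2), replacing $G(n)$ by $V_k(X(n))\oplus0$ increases $\mathbb E\lambda_{\max}(\sum_nG(n))$ by at most $4\sigma\sqrt{T\log d}$. Together with Lemma 4, this gives
$$\frac{\mathbb E\operatorname{Reg}_k}T\le\frac{1+\log d}N+\frac{3\sigma^2}m+4\sqrt{\frac{\sigma^2\log d}{Nm}}+\frac CR .$$
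The third term is at most $2(\log d)/N+2\sigma^2/m$.

### E. Proofs of Lemma 5 and Theorem 2

*1) Lemma 5.* Let $X^*$ maximize $f$, and write $V^\ell=V(X^{\ell-1})$. Inner products of profiles are summed over the links. Each action moves by at most $2/\ell$ in trace norm, so A2 gives
$$f(X^\ell)\ge f(X^{\ell-1})+\tfrac1\ell\langle V^\ell,W^\ell-X^{\ell-1}\rangle-2K/\ell^2 .$$
Multiply by $\ell$ and use $f(X^*)\le f(X^{\ell-1})+\langle V^\ell,X^*-X^{\ell-1}\rangle$. Then
$$\ell f(X^\ell)-(\ell-1)f(X^{\ell-1})\ge f(X^*)-\langle V^\ell,X^*-W^\ell\rangle-2K/\ell.$$
Summing over $\ell$ yields
$$f(X^*)-f(X^N)\le\frac1N\sum_\ell\langle V^\ell,X^*-W^\ell\rangle+\frac{2K(1+\log N)}N.\tag{11}$$
The last term is absent if $f$ is linear.

Beam $\ell$ has no influence on the play until frame $\ell$ has ended, so up to that time it is exchangeable with a ghost. Hence $\mathbb E\langle V_k^\ell,W_k^\ell\rangle$ is the average of $\mathbb E\,x_0(n)^\dagger G(n)x_0(n)$ over the frame. Also,
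$$m\,\mathbb E\sum_\ell\langle V_k^\ell,X_k^*\rangle=\mathbb E\Big\langle\sum_n\widehat V_k(n),X_k^*\Big\rangle\le\mathbb E\lambda_{\max}\Big(\sum_nG(n)\Big).$$
Applying Lemma 3 to the ghost of each link proves the claim.

*2) Theorem 2.* Suppose first that $\varepsilon^{-a}\le M$. With a large constant $C$, take
$$m=\lceil C\sigma^2/\varepsilon\rceil,\qquad\eta=1/m,\qquad N=\lceil C\varepsilon^{-1}\log d\rceil,\qquad R=\lceil C/\varepsilon\rceil.$$

- For $a=2$, use S2, which has $NR$ beams.
- For $a=1$, use S3, which has $N$ beams. Here $\log N=O(\log d+\log C)$, because $1/\varepsilon\le M$.
- For $a=0$, use S3 with the same $\eta$ and $T$ but a single frame, hence one beam.

The claim follows from (1), Theorem 1 and Lemma 5.

If $\varepsilon^{-a}>M$, quantize the $M$ columns of $\widehat V_k(n)$ by Lemma 2, using $8M^2$ bits. The error matrix is a matrix with independent centered entries of modulus at most $\sigma/\sqrt M$, times a diagonal unitary matrix. Its mean squared spectral norm is therefore at most $C\sigma^2$ [20]. Run MXL on the Hermitian part of the decoded matrix, which is an unbiased estimate of $V_k(X(n))$. Lemma 1 and (2) give $\mathbb E\operatorname{Reg}_k\le C\sigma\sqrt{T\log d}$. This strategy is open-loop and works for every $\varepsilon$.

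### F. Proof of Theorem 3

Put $h=\lfloor M/2\rfloor$. By (4), we may take $h$ larger than any fixed constant. We may also assume $B\le\sigma^2M^2/\varepsilon^2\le M^2e^{2M}$, since otherwise there is nothing to prove.

For a real $h\times h$ matrix $Y$, let
$$\mathsf D(Y)=\begin{pmatrix}0&Y\\Y^{\mathsf T}&0\end{pmatrix},$$
padded with zeros if $M$ is odd. We denote the corresponding blocks of an action $X$ by $X_{11},X_{12},X_{22}$.

We use the following facts about a $p\times p'$ standard Gaussian matrix with $p\ge p'$ [20]. Its largest singular value has mean at most $\sqrt p+\sqrt{p'}$ and variance at most $1$. It exceeds $\sqrt p+\sqrt{p'}+t$ with probability at most $e^{-t^2/2}$. The smallest singular value is below $\sqrt p-\sqrt{p'}-t$ with probability at most $e^{-t^2/2}$.

*1) The hard games.* The next lemma lets an opponent measure a Frobenius norm. Random maps of this kind are used to compare tensor norms in [21].

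**Lemma 6.** *If $h\ge5$ and $r\le h/2$, there is a linear map $\Phi$ from real $r\times r$ matrices to real symmetric $M\times M$ matrices such that*
$$\|Y\|_F\le\lambda_{\max}(\Phi(Y))=\|\Phi(Y)\|_\infty\le40\|Y\|_1 .$$

*Proof:* Let $\Psi(Y)=\sum_{i,j\le r}Y_{ij}\Gamma_{ij}$, where the $\Gamma_{ij}$ are independent $h\times h$ standard Gaussian matrices. The map $\Psi$ is an $h^2\times r^2$ Gaussian matrix. With probability greater than $1/2$, its smallest singular value is at least $h/4$. In that case, for all $Y$,
$$\|\Psi(Y)\|_\infty\ge\|\Psi(Y)\|_F/\sqrt h\ge\sqrt h\,\|Y\|_F/4.$$

For unit vectors $v_1,\dots,v_4$, the variable $v_1^{\mathsf T}\Psi(v_2v_3^{\mathsf T})v_4$ is standard Gaussian. The supremum of its modulus is at most twice the maximum over a product of $1/8$-nets, which has at most $17^{4h}$ points. By a union bound, the supremum is at most $10\sqrt h$ with probability greater than $1/2$. The singular value decomposition then gives $\|\Psi(Y)\|_\infty\le10\sqrt h\|Y\|_1$.

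Fix a realization with both properties and set $\Phi(Y)=4h^{-1/2}\mathsf D(\Psi(Y))$. ∎

Let $\alpha=100\varepsilon$ and $r=\max\{1,\lfloor c_0r_a\rfloor\}$, where $c_0$ is a small absolute constant. Fix an $h\times r$ real matrix $J$ with orthonormal columns, whose first column has all entries equal to $h^{-1/2}$. The unknown parameter $\Theta\in\mathbb R^{h\times r}$ has i.i.d. $\mathcal N(0,1/h)$ entries, so that $\mathbb E\|\Theta\|_\infty^2\le5$. Define
$$A_\Theta=\mathsf D(\Theta J^{\mathsf T}),\qquad Q(X)=J^{\mathsf T}(\operatorname{Re}X_{22})J,\qquad\nu(X)=\sqrt r\,\|Q(X)\|_F .$$
Note that $\|Q(X)\|_1\le\|X\|_1$ for Hermitian $X$.

Let $X$ and $Z$ be the actions of links 1 and 2. The utilities are
$$\begin{array}{lll}a=0:&u_1=\alpha\langle A_\Theta,X\rangle,&u_2=0,\\[2pt]a=1:&u_1=\alpha\big(\langle A_\Theta,X\rangle-\nu(X)^2\big),&u_2=0,\\[2pt]a=2:&u_1=\alpha\big(\langle A_\Theta,X\rangle-\sqrt r\,\langle\Phi(Q(X)-\tfrac1{2r}I),Z\rangle\big),&u_2=-u_1.\end{array}$$

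Receiver 2 observes its exact gradient, which does not involve $\Theta$. Receiver 1 observes its gradient plus
$$s\,\mathsf D(\Xi(n))\,\mathbf 1\{\|\Xi(n)\|_\infty\le10\sqrt h\},\qquad s=\frac{\sigma}{20\sqrt h},\tag{12}$$
where the $\Xi(n)$ are independent $h\times h$ standard Gaussian matrices. This noise is centered and has norm at most $\sigma/2$.

Suppose $\|\Theta\|_\infty\le10$. In the three cases, the gradient norms and the Lipschitz constants are at most $10\alpha$, $\alpha(10+2r)$ and $\alpha(10+80\sqrt r)$. These are at most $1/2$ when $c_0$ and $\varepsilon_0$ are small. The game then satisfies A1 and A2 and belongs to $\mathcal G_a$.

*2) A lower bound on the gap.* Let $\theta_j$ and $J_j$ be the columns of $\Theta$ and $J$. Let $X_\Theta$ be the average of the projections onto the $r$ unit vectors $(\theta_j/|\theta_j|,\,J_j)/\sqrt2$. Then
$$Q(X_\Theta)=\tfrac1{2r}I,\qquad\nu(X_\Theta)=\tfrac12,\qquad\rho:=\langle A_\Theta,X_\Theta\rangle=\frac1r\sum_j|\theta_j| .$$
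We have $\rho\le\|\Theta\|_\infty$ and $\mathbb E\rho\ge\sqrt{2/\pi}>0.79$. We claim that in all three cases
$$\frac4\alpha\operatorname{Gap}(X,Z)\ge\rho-\frac12-\langle A_\Theta,X\rangle+\frac{\nu(X)}2.\tag{13}$$

- For $a=0$, we have $2\operatorname{Gap}\ge\alpha(\rho-\langle A_\Theta,X\rangle)$, and $\nu\le1$ because $r=1$.
- For $a=1$, test the gap at $(X+X_\Theta)/2$. Since $u_1$ is quadratic, $4\operatorname{Gap}\ge u_1(X_\Theta)-u_1(X)$. Then use $\nu^2\ge\nu-1/4$.
- For $a=2$, we have $2\operatorname{Gap}=\max_{X'}u_1(X',Z)-\min_{Z'}u_1(X,Z')$. The maximum is at least $\alpha\rho$. By Lemma 6 and the triangle inequality, the minimum is at most $\alpha(\langle A_\Theta,X\rangle-\nu(X)+1/2)$.

As the gap and $\nu$ are nonnegative, (13) follows.

*3) An accurate strategy must learn $\Theta$.* Run the strategy with the indicator in (12) removed, for every value of $\Theta$. We call this the Gaussian experiment. Let $\Pi$ be its final history, $X$ the output of link 1, and $\overline\Theta=\mathbb E[\Theta\mid\Pi]$.

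Let $\mathcal E$ be the event that $\|\Theta\|_\infty\le10$ and that $\|\Xi(n)\|_\infty\le10\sqrt h$ whenever receiver 1 is not silent. Silence is decided before $\Xi(n)$ is drawn, and every other iteration costs at least one bit. Hence
$$\mathbb P(\mathcal E^c)\le(1+B)e^{-32h}\le10^{-4}.\tag{14}$$
On $\mathcal E$, the experiment coincides with a run on an admissible game. Thus $\mathbb E[\operatorname{Gap}\cdot\mathbf 1_{\mathcal E}]\le\varepsilon$.

Let $\check X=X$ if $\nu(X)\le20$, and $\check X=0$ otherwise. On $\mathcal E$ we have $\langle A_\Theta,X\rangle\le10$, so (13) gives
$$\langle A_\Theta,\check X\rangle\ge\langle A_\Theta,X\rangle-\nu(X)/2\ge\rho-\tfrac12-4\operatorname{Gap}/\alpha.$$
Outside $\mathcal E$, we use $\langle A_\Theta,\check X\rangle\ge\rho-\frac12-2\|\Theta\|_\infty$. By Cauchy–Schwarz and (14),
$$\mathbb E\langle A_{\overline\Theta},\check X\rangle=\mathbb E\langle A_\Theta,\check X\rangle\ge0.79-0.5-0.04-2\sqrt5\cdot10^{-2}\ge0.2.\tag{15}$$

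The matrix $\operatorname{Re}\check X$ is positive semidefinite. Write it as a sum of rank-one terms, generated by real vectors with blocks $(v_j,w_j)$. Since $\sum_j|v_j|^2\le1$,
$$\langle A_{\overline\Theta},\check X\rangle=2\sum_jv_j^{\mathsf T}\overline\Theta J^{\mathsf T}w_j\le2\big\langle\overline\Theta^{\mathsf T}\overline\Theta,Q(\check X)\big\rangle^{1/2}\le2\Big(\frac{20}{\sqrt r}\|\overline\Theta\|_\infty\|\overline\Theta\|_F\Big)^{1/2}.$$
By Jensen's inequality, $\mathbb E\|\overline\Theta\|_\infty^2\le5$. Taking expectations and using (15), we conclude that
$$\mathbb E\|\overline\Theta\|_F^2\ge c\,r.\tag{16}$$

*4) Information carried by the feedback.* This step follows the method of [14]. If $\Xi$ is a standard Gaussian array and $D$ is an event, then
$$\|\mathbb E[\Xi\mid D]\|_F^2\le2\log\frac1{\mathbb P(D)}.\tag{17}$$
Indeed, with $\mu=\mathbb E[\Xi\mid D]$, we have $e^{\|\mu\|_F^2}\le\mathbb E[e^{\langle\mu,\Xi\rangle}\mid D]\le e^{\|\mu\|_F^2/2}/\mathbb P(D)$.

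Given the history, the message of receiver 2 is determined, and that of receiver 1 is a function of $\alpha\Theta J^{\mathsf T}+s\Xi(n)$. Given $U$, the likelihood is therefore $p(\Pi\mid\Theta)=\prod_np_n$. Here $p_n$ is the probability of the set $D_n$ of values of $\Xi(n)$ that produce the observed message. Differentiating the Gaussian density gives
$$\nabla_\Theta\log p_n=\frac\alpha s\,\mathbb E[\Xi\mid\Xi\in D_n]\,J .$$

Given $\Theta$, these scores are martingale differences. The entropy of a prefix-free message is at most its mean length. Hence (17) yields
$$\mathbb E\|\nabla_\Theta\log p\|_F^2\le\frac{2\alpha^2}{s^2}\sum_n\mathbb E\log\frac1{p_n}\le\frac{2\alpha^2B}{s^2}.$$
Gaussian integration by parts in $\Theta$ gives $\overline\Theta=h^{-1}\mathbb E[\nabla_\Theta\log p\mid\Pi]$, so that
$$\mathbb E\|\overline\Theta\|_F^2\le h^{-2}\,\mathbb E\|\nabla_\Theta\log p\|_F^2.\tag{18}$$
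The right side is at most $C\varepsilon^2B/(h\sigma^2)$. Comparing with (16), we get $B\ge c\sigma^2hr/\varepsilon^2$, as claimed.

### G. Proof of Theorem 4

As before, we may assume $B\le\sigma^2M^2/\varepsilon^2$.

*1) Entrywise strategies.* Use Appendix F with $a=0$. Then $r=1$ and all entries of $J$ equal $h^{-1/2}$. Inequalities (16) and (18) still hold, with $p$ now a Gaussian density.

At iteration $n$, the transmitted values reveal the entries of $\alpha\Theta J^{\mathsf T}+s\Xi(n)$ on a set $\Omega_n$ determined by the history, and $\mathbb E\sum_n|\Omega_n|\le B$. The score of this iteration is $(\alpha/s)\Xi_{\Omega_n}J$, where $\Xi_{\Omega_n}$ is $\Xi(n)$ with the other entries set to zero. Its conditional mean square is $(\alpha/s)^2|\Omega_n|/h$. Thus (16) and (18) give $c\le C\varepsilon^2B/(h^2\sigma^2)$, which is (i).

*2) Open-loop strategies: information needed.* Let $\vartheta=(\theta,\psi)$ be a pair of independent uniform unit vectors of $\mathbb R^h$. Take $u_1=\alpha\langle\mathsf D(\theta\psi^{\mathsf T}),X\rangle$ and $u_2=0$, with the noise (12). Here $2\operatorname{Gap}=\alpha(1-\langle\mathsf D(\theta\psi^{\mathsf T}),X\rangle)$. As in (14), we pass to the Gaussian experiment, where the output satisfies $\mathbb E\langle\mathsf D(\theta\psi^{\mathsf T}),X\rangle\ge1/2$.

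A uniform unit vector satisfies
$$\mathbb Ee^{v^{\mathsf T}\theta}\le e^{|v|^2/(2h)}.\tag{19}$$
For fixed $X\in\mathcal X$, we have $\langle\mathsf D(\theta\psi^{\mathsf T}),X\rangle=\theta^{\mathsf T}P\psi$, where $P=2\operatorname{Re}X_{12}$ has spectral norm at most $1$. The variational formula for relative entropy and (19) give $t/2\le I(\vartheta;\Pi)+t^2/(2h)$ for all $t>0$. Hence
$$I(\vartheta;\Pi)\ge h/8.\tag{20}$$

Fix $U$. Each message of receiver 1 is a fixed function of its own copy of
$$Y=\beta\,\theta\psi^{\mathsf T}+\Xi,\qquad\beta=\alpha/s=\kappa\sqrt h,\qquad\kappa=20\alpha/\sigma\le1/88 .$$
The messages are independent given $\vartheta$. Their joint information about $\vartheta$ is therefore at most the sum of their individual informations. We show below that any such message $W$ satisfies
$$I(\vartheta;W)\le\frac{C\kappa^2}h\,(H(W)+1).\tag{21}$$
Summing over the iterations that are not silent and averaging over $U$ gives $I(\vartheta;\Pi)\le C\kappa^2B/h$. With (20), this proves (ii).

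*3) Stability of the posterior.* The posterior $\pi_Y$ of $\vartheta$ given $Y$ has density proportional to $\exp(\beta\theta^{\mathsf T}Y\psi)$ on the product of the two spheres. This manifold has Ricci curvature $h-2$. On the convex set $\mathcal C=\{\|Y\|_\infty\le11\sqrt h\}$, the Riemannian Hessian of the exponent is at most $2\beta\|Y\|_\infty\le22\kappa h\le h/4$.

The Bakry–Émery criterion [22] states that if the curvature minus this Hessian is at least $\lambda>0$, then $\operatorname{Var}g\le\lambda^{-1}\mathbb E|\nabla g|^2$ for smooth $g$. It applies here with $\lambda=h/2$.

The measure $\pi_Y$ is invariant under $\vartheta\mapsto-\vartheta$. Taking $g$ linear thus shows that $\mathbb E\theta\theta^{\mathsf T}$ and $\mathbb E\psi\psi^{\mathsf T}$ are at most $(2/h)I$. For any matrix $P$ and any $Y\in\mathcal C$, it follows that
$$\operatorname{Var}_{\pi_Y}(\theta^{\mathsf T}P\psi)\le\frac2h\,\mathbb E\big(|P\psi|^2+|P^{\mathsf T}\theta|^2\big)\le\frac{8\|P\|_F^2}{h^2}.$$
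The posteriors form an exponential family. With $P=Y'-Y$,
$$\mathrm{KL}(\pi_Y\|\pi_{Y'})=\beta^2\int_0^1(1-t)\operatorname{Var}_{\pi_{Y+tP}}(\theta^{\mathsf T}P\psi)\,dt .$$
Consequently
$$\mathrm{KL}(\pi_Y\|\pi_{Y'})\le\begin{cases}4\kappa^2h^{-1}\|Y-Y'\|_F^2,&Y,Y'\in\mathcal C,\\ \kappa^2h\,\|Y-Y'\|_\infty^2,&\text{always.}\end{cases}\tag{22}$$

*4) Proof of (21).* Let $\mathcal N$ be the standard Gaussian law of an $h\times h$ matrix. Talagrand's inequality [23] states that any law $\mu$ can be coupled with $\mathcal N$ so that the mean squared distance is at most $2\mathrm{KL}(\mu\|\mathcal N)$. See [24] for an earlier use of it in converse bounds.

Apply it to the law of $Y$ given each value of $W$. This yields $Y'\sim\mathcal N$, independent of $W$, with
$$\mathbb E\|Y-Y'\|_F^2\le2I(Y;W)+2\mathrm{KL}(\mathbb P_Y\|\mathcal N)\le2H(W)+2.$$
For the last step, let $(\theta',\psi')$ be an independent copy of $\vartheta$. The second moment of the likelihood ratio and (19) give
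$$\mathrm{KL}(\mathbb P_Y\|\mathcal N)\le\log\mathbb Ee^{\beta^2(\theta^{\mathsf T}\theta')(\psi^{\mathsf T}\psi')}\le\log\mathbb Ee^{\kappa^4h(\theta^{\mathsf T}\theta')^2/2}\le-\tfrac12\log(1-\kappa^4)\le1 .$$

The law of $\vartheta$ given $W$ is $\mathbb E[\pi_Y\mid W]$, whereas $\mathbb E[\pi_{Y'}\mid W]$ does not depend on $W$. Mutual information is at most the mean relative entropy to any fixed law. By joint convexity of relative entropy,
$$I(\vartheta;W)\le\mathbb E\,\mathrm{KL}\big(\mathbb E[\pi_Y\mid W]\,\big\|\,\mathbb E[\pi_{Y'}\mid W]\big)\le\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_{Y'}).$$

By (22), the event $Y,Y'\in\mathcal C$ contributes at most $8\kappa^2(H(W)+1)/h$. Its complement has probability at most $2e^{-32h}$, and $\mathbb E\|Y-Y'\|_\infty^4\le Ch^2$. By Cauchy–Schwarz, the complement contributes at most $C\kappa^2h^2e^{-16h}\le C\kappa^2/h$. This proves (21).

### H. Proof of Theorem 5

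*1) Lower bound.* Use the games of Appendix F without noise. The proof of (16) applies with $\mathcal E=\{\|\Theta\|_\infty\le10\}$. Given $U$, the history is a function of $\Theta$, and its entropy is at most $B$ on average. Applying (17) to $\sqrt h\,\Theta$ gives $\mathbb E\|\overline\Theta\|_F^2\le2B/h$. Hence $B\ge chr$.

*2) Upper bound for $a\le1$.* Suppose a profile $X$ is held for $C\sigma^2\varepsilon^{-2}\log d$ iterations. Receiver $k$ averages its observations and rescales the average if its norm exceeds $1$. By (2), it obtains an estimate of $V_k(X)\oplus0$ with norm at most $1$ and mean spectral error at most $\varepsilon$. Also, a unit vector of $\mathbb C^d$ can be approximated within $\varepsilon$ by a unit vector described in $Cd\log(1/\varepsilon)$ bits.

In S3, let $W_k^\ell=[x]$, where $x$ is such an approximation of a top eigenvector of the estimate. By (11), $N=O(\varepsilon^{-1}\log(1/\varepsilon))$ frames suffice for $a=1$, and one frame suffices for $a=0$.

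*3) Upper bound for $a=2$.* Let $m=R=\lceil1/\varepsilon\rceil$, $N=\lceil\varepsilon^{-1}\log d\rceil$ and $\eta=1/(8m)$. Each receiver runs $N$ groups of $R$ beams privately, with $q=0$. In each frame, every beam draws a fresh time $\tau$, uniform in $\{0,\dots,m-1\}$.

For $\|G\|_\infty\le1$, let $x(G)$ be the position that the beam would reach from its current position after $\tau$ steps with the constant matrix $G$. By (9), one step satisfies
$$|x_+-x_+'|\le\frac{(1+\eta)|x-x'|+\eta\|G-G'\|_\infty}{1-\eta}.$$
Iterating gives $\|[x(G)]-[x(G')]\|_1\le\frac12\|G-G'\|_\infty$.

In frame $\ell$, let $\Psi_k(G)$ be the average of $[x(G)]$ over group $\ell$ of link $k$. By A2, the map $X\mapsto(\Psi_k(V_k(X)\oplus0))_k$ is a contraction with factor $1/2$ in the norm $\max_k\|X_k\|_1$. Let $X^\infty$ be its fixed point.

The links iterate this map $\lceil\log_2(1/\varepsilon)\rceil$ times. In each pass they hold the current profile and estimate the gradients, and each receiver sends its $R$ vectors $x(G)$ within $\varepsilon$. The error $e_t$ after $t$ passes, defined as the largest mean trace distance of an action to $X_k^\infty$, satisfies $e_{t+1}\le(e_t+\varepsilon)/2+2\varepsilon$. The last profile $X^\ell$ is therefore within $O(\varepsilon)$ of $X^\infty$ in mean. The links hold it to obtain estimates $G_k^\ell$, and all beams then make $m$ steps with $G_k^\ell$.

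Exchanging a beam of group $\ell$ with a ghost changes the map by at most $2/R$, and hence its fixed point by at most $4/R$. By exchangeability, as in (7),
$$\mathbb E\langle V_k(X^\ell),X_k^\ell\rangle\ge\mathbb E\,x_0(G_k^\ell)^\dagger G_k^\ell\,x_0(G_k^\ell)-C\varepsilon .$$
The expectation on the right is the mean gain per step of the ghost in frame $\ell$.

Apply Lemma 3, with $\sigma=1$, to the $Nm$ steps of the ghost. The sequence $X^1,\dots,X^N$ then has mean regret per frame at most $8(1+\log d)/N+3\eta+C\varepsilon=O(\varepsilon)$. By (1), its average has mean gap $O(\varepsilon)$. Each link sends $O(NRd\log^2(1/\varepsilon))$ bits. Rescaling $\varepsilon$ by a constant completes the proof.
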